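# A SHORT PROOF OF THE SEMICONTINUITY THEOREMS FOR APPROXIMATE SOLUTION SETS OF MULTIVALUED QUASIEQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

We derive the five semicontinuity theorems of Anh and Khanh for six parametric quasiequilibrium problems from one elementary rule for moving the word "nearby" across a quantifier. Under their semicontinuity and compactness assumptions, the ε-solution maps of both types are lower semicontinuous when the exact solution set is used at the reference parameter, and those of type 1 are upper semicontinuous and closed. Their Hausdorff version, for three of the problems under an additional separation condition, follows in the same way. The lower semicontinuity hypothesis can be read for every ε > 0 or for a single ε. We prove the whole statement in the first reading and determine exactly what holds in the second.

**Keywords:** Quasiequilibrium problems; ε-solutions; Lower and upper semicontinuity; Closedness; Bounded quantifiers; ε-fixed points

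## 1. INTRODUCTION AND PRELIMINARIES

Semicontinuity of exact solution sets is studied in [1, 2] for multivalued quasiequilibrium problems and in [7, 8] for the more abstract variational relation problems. Lower semicontinuity of fixed point sets, which is a hypothesis in such results, is examined in [6]. For approximate solutions, Anh and Khanh [3] proved five theorems, containing 21 cases in all. Their proofs, the simplest earlier ones known to us, argue by contradiction and extract nets and subnets in an order that depends on the problem. Four cases are written out and the others are left to analogy.

This note proves all the cases directly. The statements "the solution set meets $U$" and "the solution set lies in $U$" each involve three quantifiers, ranging over the values of three multifunctions. The assumptions of [3] on these multifunctions are just what is needed to move "nearby" across each quantifier. So the order of the quantifiers is irrelevant, and the lower and upper theorems are dual to each other.

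The rule we use, Lemma 1.1, is classical. It is the mechanism of Berge's maximum theorem [4], and its universal half is the tube lemma. Escardó [5, Lemma 4.2 and Section 5], building on an observation of Nachbin, states that half in logical form and uses it to shorten proofs in general topology. The existential half is familiar from overt spaces [9], and the symbol $\Box$ is borrowed from modal logic. Treating many problems at once through an abstract relation is the idea of [7, 8], with whose proofs we have not made a detailed comparison. Our contribution is the reduction of the theorems of [3] to this rule. No result is used without proof.

Let $X,\Lambda,M,N$ be Hausdorff spaces and $Y$ a metric vector space with invariant metric $d$. Let $C\subsetneq Y$ be closed with nonempty interior. The data are multifunctions
$$K:X\times\Lambda\to2^X,\qquad G:X\times N\to2^X,\qquad F:X\times X\times M\to2^Y.$$
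Write $p=(\lambda,\mu,\eta)$ and fix $p_0=(\lambda_0,\mu_0,\eta_0)$. For $\varepsilon\ge0$ put $B_Y^\varepsilon=\{v\in Y: d(0,v)\le\varepsilon\}$ and
$$E(\lambda)=\{x: x\in\operatorname{cl}K(x,\lambda)\},\qquad D=Y\setminus(-\operatorname{int}C),$$
$$D_1^\varepsilon=\{v: d(v,D)\le\varepsilon\},\qquad D_2^\varepsilon=D+B_Y^\varepsilon .$$
The set $D_1^\varepsilon$ is closed. Invariance of $d$ gives, for $0<\delta<\varepsilon$,
$$D\subseteq\operatorname{int}D_2^\delta\subseteq D_2^\delta\subseteq D_1^\delta\subseteq D_2^\varepsilon\subseteq D_1^\varepsilon. \tag{1}$$

Problem $i$, for $i=1,\dots,6$, is specified by a string of quantifiers $Q_i$ and a test $T_i(A)$, where $A\subseteq Y$:

| | $Q_i$ |
|---|---|
| $i=1,4$ (weak) | $\forall y\in K(x,\lambda)\ \ \exists u\in G(x,\eta)$ |
| $i=2,5$ (middle) | $\exists u\in G(x,\eta)\ \ \forall y\in K(x,\lambda)$ |
| $i=3,6$ (strong) | $\forall y\in K(x,\lambda)\ \ \forall u\in G(x,\eta)$ |

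The test $T_i(A)$ is $F(u,y,\mu)\cap A\ne\emptyset$ for $i\le3$, and $F(u,y,\mu)\subseteq A$ for $i\ge4$.

**Definition 1.1** ([3]) The sets of solutions and of ε-solutions of type $k\in\{1,2\}$ are
$$S_i(p)=\{x\in E(\lambda): Q_i\,T_i(D)\},\qquad S_i^{\varepsilon k}(p)=\{x\in E(\lambda): Q_i\,T_i(D_k^\varepsilon)\}.$$
The map $\widetilde S_i^{\varepsilon k}$ equals $S_i(p_0)$ at $p_0$ and $S_i^{\varepsilon k}(p)$ at $p\ne p_0$.

A multifunction $H$ is *lower semicontinuous* (lsc) at $z_0$ if every open set meeting $H(z_0)$ meets $H(z)$ for all $z$ near $z_0$. It is *upper semicontinuous* (usc) at $z_0$ if every open set containing $H(z_0)$ contains $H(z)$ for all $z$ near $z_0$. For values in a topological vector space, it is *Hausdorff usc* (H-usc) if this is required only of the sets $H(z_0)+B$, with $B$ an open neighborhood of $0$. It is *closed* at $z_0$ if no point $(z_0,w)$ with $w\notin H(z_0)$ lies in the closure of its graph.

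**Definition 1.2** ([3]) Let $A\subseteq Y$. A multifunction $H$ with values in $Y$ is, at $z_0$,

(a) *$A$-qlsc* if $H(z_0)\cap\operatorname{int}A\neq\emptyset$ implies $H(z)\cap\operatorname{int}A\neq\emptyset$ for all $z$ near $z_0$;

(b) *$A$-qusc* if $H(z_0)\subseteq\operatorname{int}A$ implies $H(z)\subseteq\operatorname{int}A$ for all $z$ near $z_0$;

(c) *$A$-Hqusc* if $H(z_0)+B\subseteq\operatorname{int}A$, for some open neighborhood $B$ of $0$, implies $H(z)\subseteq\operatorname{int}A$ for all $z$ near $z_0$.

In [3], "for all $z$ near $z_0$" is replaced by "at some term of every net converging to $z_0$". This is equivalent, since exceptions chosen one from each neighborhood would form such a net.

For a condition $\varphi$, let $\Box\varphi$ mean that $\varphi$ holds on a neighborhood of the point considered, with all free variables, including $p$, allowed to move. Call $\exists w\in H(z)$ *admissible* at $z_0$ if $H$ is lsc at $z_0$. Call $\forall w\in H(z)$ *admissible* at $z_0$ if $H$ is usc at $z_0$ and $H(z_0)$ is compact.

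**Lemma 1.1** *Let $\varphi(z,w)$ be a condition on a product of two topological spaces, and let $Q$ be a quantifier over $w\in H(z)$ that is admissible at $z_0$. Then, at $z_0$,*
$$Q\,\Box\varphi\ \Longrightarrow\ \Box\,Q\varphi .$$

*Proof* For each $w\in H(z_0)$ such that $\Box\varphi$ holds at $(z_0,w)$, choose open sets $V_w\ni z_0$ and $W_w\ni w$ with $\varphi$ true on $V_w\times W_w$.

If $Q$ is existential, there is such a $w$. Every $z$ near $z_0$ lies in $V_w$ and has $H(z)\cap W_w\ne\emptyset$, so $Q\varphi$ holds at $z$.

If $Q$ is universal, finitely many $W_w$ cover $H(z_0)$. Every $z$ near $z_0$ lies in all the corresponding $V_w$ and has $H(z)$ inside the union of these $W_w$, so $Q\varphi$ holds at $z$. ∎

From now on, implications and admissibility are asserted at $p=p_0$, for all values of the other free variables. Dummy variables do not affect semicontinuity. Hence the lemma also applies to a string of admissible quantifiers:
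$$QR\,\Box\varphi\ \Rightarrow\ Q\,\Box R\varphi\ \Rightarrow\ \Box\,QR\varphi.$$

Section 2 treats lower semicontinuity and Section 3 the three upper properties. Section 4 applies the lemma to approximate fixed points.

## 2. LOWER SEMICONTINUITY OF THE ε-SOLUTION SETS

The auxiliary set $A$ below lets us handle both types of ε-solutions together.

**Theorem 2.1** *Fix $\varepsilon>0$, $i\in\{1,\dots,6\}$ and $k\in\{1,2\}$. Assume that*

(a) *$E$ is lsc at $\lambda_0$, and $K$ is usc with compact values in $X\times\{\lambda_0\}$;*

(b) *in $X\times\{\eta_0\}$, $G$ is lsc if $i\in\{1,2,4,5\}$, and usc with compact values if $i\in\{3,6\}$;*

(c) *for some $A$ with $D\subseteq\operatorname{int}A\subseteq D_k^\varepsilon$, the map $F$ is $A$-qlsc (if $i\le3$) or $A$-qusc (if $i\ge4$) in $X\times X\times\{\mu_0\}$.*

*Then $\widetilde S_i^{\varepsilon k}$ is lsc at $p_0$.*

*Proof* By (a) and (b), the quantifiers in $Q_i$ and the quantifier $\exists x\in E(\lambda)$ are admissible. By (c),
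$$T_i(D)\Rightarrow T_i(\operatorname{int}A)\Rightarrow\Box T_i(\operatorname{int}A)\Rightarrow\Box T_i(D_k^\varepsilon).$$
Lemma 1.1 therefore gives $Q_iT_i(D)\Rightarrow\Box\,Q_iT_i(D_k^\varepsilon)$. So if an open set $U$ meets $\widetilde S_i^{\varepsilon k}(p_0)=S_i(p_0)$, then at $p_0$
$$\exists x\in E(\lambda)\ \ \Box\,[\,x\in U\ \text{ and }\ Q_iT_i(D_k^\varepsilon)\,].$$
Lemma 1.1 moves $\Box$ to the front. This says that $U$ meets $S_i^{\varepsilon k}(p)$ for all $p$ near $p_0$. ∎

**Corollary 2.1** ([3, Theorems 2.1 and 2.2]) *Assume* (a) *and* (b). *Suppose that, for each $\varepsilon>0$, $F$ is $D_1^\varepsilon$-qlsc or $D_2^\varepsilon$-qlsc in $X\times X\times\{\mu_0\}$, with qusc in place of qlsc if $i\ge4$. Then $\widetilde S_i^{\varepsilon1}$ and $\widetilde S_i^{\varepsilon2}$ are lsc at $p_0$ for each $\varepsilon>0$.*

*Proof* By (1), condition (c) holds with $A=D_1^{\varepsilon/2}$ or $A=D_2^{\varepsilon/2}$. ∎

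**Remark 2.1** The hypothesis on $F$ is printed in [3] without a quantifier on ε. Suppose it is assumed only for a single set $D_j^\varepsilon$. Taking $A=D_j^\varepsilon$ shows that $\widetilde S_i^{\varepsilon k}$ is lsc at $p_0$ when $j=k$, and when $(j,k)=(2,1)$. It also settles the last case, $(j,k)=(1,2)$, provided $\operatorname{int}D_1^\varepsilon\subseteq D_2^\varepsilon$.

The next example shows that this last case is false whenever the inclusion fails. Thus Theorem 2.1 loses nothing under either reading.

**Example 2.1** Let $a\in D$ and $b\in(\operatorname{int}D_1^\varepsilon)\setminus D_2^\varepsilon$. Take $X=\{0,1\}$, $\Lambda=M=N=[0,1]$, $p_0=(0,0,0)$, $K\equiv X$ and $G(x,\eta)=\{x\}$. Put $F(u,y,\mu)=\{b\}$ if $u=1$ and $\mu>0$, and $F(u,y,\mu)=\{a\}$ otherwise.

Conditions (a) and (b) hold, and $0$ solves every problem for every $p$. All values of $F$ lie in $\operatorname{int}D_1^\varepsilon$, so $F$ is both $D_1^\varepsilon$-qlsc and $D_1^\varepsilon$-qusc. But $S_i(p_0)=\{0,1\}$, whereas $S_i^{\varepsilon2}(p)=\{0\}$ for $\mu>0$. Hence $\widetilde S_i^{\varepsilon2}$ is not lsc at $p_0$.

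Such a point $b$ can exist. On $Y=\ell^1$ let $f(v)=\sum_{n\ge1}\frac n{n+1}v_n$, so that $\|f\|=1$ and $|f(v)|<1$ whenever $\|v\|\le1$. Take $\varepsilon=1$ and $C=\{|f|\le1\}\cup\{f\ge3\}$. Then $D=f^{-1}(J)$ with $J=[-3,-1]\cup[1,\infty)$, and $d(v,D)=\operatorname{dist}(f(v),J)$. Thus $D_1^1=\{f\ge-4\}$ contains $b=0$ in its interior. Since $D$ misses the closed unit ball, $0\notin D_2^1$.

## 3. UPPER SEMICONTINUITY OF THE ε-SOLUTION SETS

We now apply the lemma to the negation of the problem. Fix $\varepsilon\ge0$ and let $O=Y\setminus D_1^\varepsilon$, an open set. Let $Q_i'$ be $Q_i$ with $\forall$ and $\exists$ interchanged. The negation of $Q_iT_i(D_1^\varepsilon)$ is
$$\Phi_i:\qquad Q_i'\,[F(u,y,\mu)\subseteq O]\ \ (i\le3),\qquad Q_i'\,[F(u,y,\mu)\cap O\ne\emptyset]\ \ (i\ge4).$$
For every $U\subseteq X$ we have
$$S_i^{\varepsilon1}(p)\subseteq U\iff\forall x\in E(\lambda)\ [\,x\in U\ \text{ or }\ \Phi_i\,].\tag{2}$$

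**Theorem 3.1** ([3, Theorems 3.1 and 3.3]) *Let $i\in\{1,\dots,6\}$. Assume that*

(a) *$E$ is usc at $\lambda_0$, $E(\lambda_0)$ is compact, and $K$ is lsc in $X\times\{\lambda_0\}$;*

(b) *in $X\times\{\eta_0\}$, $G$ is usc with compact values if $i\in\{1,2,4,5\}$, and lsc if $i\in\{3,6\}$;*

(c) *$F$ is $O$-qusc (if $i\le3$) or $O$-qlsc (if $i\ge4$) in $X\times X\times\{\mu_0\}$.*

*Then $S_i^{\varepsilon1}$ is usc and closed at $p_0$.*

*Proof* By (a) and (b), the quantifiers in $Q_i'$ and the quantifier $\forall x\in E(\lambda)$ are admissible. By (c), the bracket in $\Phi_i$ implies its own $\Box$. Lemma 1.1 gives $\Phi_i\Rightarrow\Box\Phi_i$. So if $U\supseteq S_i^{\varepsilon1}(p_0)$ is open, then at $p_0$
$$\forall x\in E(\lambda)\ \ \Box\,[\,x\in U\ \text{ or }\ \Phi_i\,].\tag{3}$$
Lemma 1.1 moves $\Box$ to the front. By (2), $S_i^{\varepsilon1}(p)\subseteq U$ for all $p$ near $p_0$.

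For closedness, note that $x\notin S_i^{\varepsilon1}(p)$ means
$$\Phi_i\quad\text{or}\quad\forall x'\in E(\lambda)\ [\,x'\ne x\,].$$
At $p_0$ each alternative implies its own $\Box$. We have just shown this for the first. For the second it follows from Lemma 1.1, because $x'\neq x$ is an open condition in a Hausdorff space. ∎

**Theorem 3.2** ([3, Theorem 3.2]) *Let $X$ be a Hausdorff topological vector space and $i\in\{1,2,3\}$. Assume* (a) *and* (b) *of Theorem 3.1 with H-usc in place of usc, and let $F$ be $O$-Hqusc in $X\times X\times\{\mu_0\}$. Suppose that, for every open neighborhood $B$ of $0$ in $X$ and every $x\in E(\lambda_0)\setminus(S_i^{\varepsilon1}(p_0)+B)$, there is $\rho>0$ such that, at $p_0$,*
$$Q_i'\,[\,F(u,y,\mu)+\operatorname{int}B_Y^\rho\subseteq O\,].\tag{4}$$
*Then $S_i^{\varepsilon1}$ is H-usc at $p_0$.*

*Proof* An open set $V$ containing a compact set $L$ contains $L+B'$ for some neighborhood $B'$ of $0$: apply Lemma 1.1 to $\forall w\in L\ [w+z\in V]$ at $z=0$. Hence an H-usc map is usc wherever its value is compact, and the quantifiers are admissible as before.

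Let $U=S_i^{\varepsilon1}(p_0)+B$, an open set, and let $x\in E(\lambda_0)\setminus U$. As $F$ is $O$-Hqusc, (4) gives $Q_i'\,\Box[F(u,y,\mu)\subseteq O]$, hence $\Box\Phi_i$ by Lemma 1.1. Thus (3) holds. Lemma 1.1 and (2) give $S_i^{\varepsilon1}(p)\subseteq U$ for all $p$ near $p_0$. ∎

**Remark 3.1** For $i=1,2$, condition (4) is the separation condition of [3], needed here only on $E(\lambda_0)$. For $i=3$, the assumptions of [3] imply ours for two reasons. First, $F$ is assumed there to be H-usc, which implies $O$-Hqusc. Second, the condition is stated there with $\exists y\,\forall u$. This implies our $\exists y\,\exists u$, because $G(x,\eta_0)\ne\emptyset$ for every $x\in E(\lambda_0)\setminus S_3^{\varepsilon1}(p_0)$.

## 4. APPLICATIONS

The statements on approximate fixed points in [3, Propositions 4.3 and 4.4], proved there by separate net arguments in a Hilbert space, also follow from the lemma.

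Let $(X,d_X)$ be a metric space, $L:\Lambda\to2^X$ and $R:X\times M\to2^X$. Here $p=(\lambda,\mu)$. Put
$$P^\varepsilon(p)=\{x\in L(\lambda): d_X(x,R(x,\mu))\le\varepsilon\}.$$
Let $\widetilde P^\varepsilon$ agree with $P^\varepsilon$ except at $p_0$, where its value is $\{x\in L(\lambda_0):x\in R(x,\mu_0)\}$.

**Proposition 4.1**

(i) *If $L$ is lsc at $\lambda_0$ and $R$ is lsc in $X\times\{\mu_0\}$, then $\widetilde P^\varepsilon$ is lsc at $p_0$ for each $\varepsilon>0$.*

(ii) *If $L$ and $R$ are usc with compact values at $\lambda_0$ and in $X\times\{\mu_0\}$, respectively, then $P^\varepsilon$ is usc and closed at $p_0$ for each $\varepsilon\ge0$.*

*Proof* (i) If $x\in R(x,\mu_0)$, then $\exists t\in R(x,\mu)\ \Box[d_X(x,t)<\varepsilon]$ holds at $p_0$. Lemma 1.1 gives $\Box[d_X(x,R(x,\mu))\le\varepsilon]$. Conclude as in Theorem 2.1, with $L$ in place of $E$.

(ii) Let $\Phi$ be the condition $d_X(x,R(x,\mu))>\varepsilon$. If it holds at $(x,p_0)$, choose $r$ with $d_X(x,R(x,\mu_0))>r>\varepsilon$. Then $\forall t\in R(x,\mu)\ \Box[d_X(x,t)>r]$ holds there, and Lemma 1.1 gives $\Box\Phi$. Conclude as in Theorem 3.1, with $L$ and $\Phi$ in place of $E$ and $\Phi_i$. ∎
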